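# What Thresholding Buys in KL Control with Log-Linear Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A log-linear value function represents the desirability of a KL control problem as a linear combination of features. Its theory requires this combination to be positive, whereas in experiments negative values have been set to zero. We ask whether this threshold changes what the class can do, and show that the change is exponential. On a family of average cost problems with $A$ items, positive combinations need $e^{\Omega(A)}$ features, of any kind, to match what $A+1$ thresholded features achieve. For every lazy reversible item chain and every additive cost, thresholded additive features asymptotically do at least as well as an optimal controller that pays twice the KL cost. The factor two is sharp: for weak costs, they recover exactly one half of the optimal improvement. We also give non-asymptotic guarantees for all reversible problems and all acyclic terminal cost problems. In the crowdsourcing problem for which the class was proposed, the original features cannot change the allocation rule unless the threshold is active.

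## 1. Introduction

We study how much a log-linear value function can improve on the passive dynamics of a Markov decision problem (MDP) with KL control cost. Let $\mathcal X$ be a finite state space, $P_0$ a transition matrix and $q\ge0$ a state cost. A policy is a transition matrix $P$, with loss
$$\ell(x,P)=q(x)+\mathrm{KL}\big(P(x,:)\,\|\,P_0(x,:)\big).$$
A function $z\ge0$, called a desirability, defines the greedy policy
$$P_z(x,y)=\frac{P_0(x,y)z(y)}{(P_0z)(x)}. \tag{1}$$
Where the denominator vanishes, the policy follows $P_0$. The optimal policy has this form, and its desirability solves a linear equation (Todorov, 2006).

Abbasi-Yadkori, Bartlett, Chen and Malek (2015) take $z=\Psi w$ for a feature matrix $\Psi$ and fit $w$ by convex optimization. Their guarantees compare the result with the best policy in this class, under the assumption $\Psi w\ge g>0$. Their experiment has one further step: negative transition probabilities are set to zero. After renormalization, this replaces $\Psi w$ by its positive part wherever $P_0\Psi w>0$.

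There are thus two classes on a feature space $\mathcal V=\{\Psi w\}$:

- the *positive class* $\{z\in\mathcal V:z\ge0,\ z\ne0\}$;
- the *thresholded class* $\{f_+:f\in\mathcal V,\ f_+\ne0\}$.

The threshold looks like a numerical safeguard. Does it change what the class can achieve, and by how much?

The answer is cleanest for a reversible system of many items with additive costs and features. We measure a class by the factor that must multiply the KL cost before an unrestricted controller does equally badly.

| Desirability | Factor on the KL cost |
|---|---|
| $e^{-\Psi w}$ | $1$ |
| $(\Psi w)_+$ | at most $2$, and exactly $2$ in the weak cost limit |
| $\Psi w\ge0$ | $\infty$ |

Here is the intuition. A sum of $A$ comparable terms that is positive everywhere is typically of order $A$. Moving one item barely changes its logarithm, so (1) stays close to $P_0$. A thresholded sum can instead vanish on all typical states. The passive dynamics then push the state toward the zero set, the policy pushes back, and $z$ stays of order one. The strength of control is proportional to $1/z$, and its benefit is linear while its cost is quadratic. For weak costs $z$ has approximately a Gamma law of shape $3$, for which $\mathbb E[z^{-2}]=2(\mathbb E[z^{-1}])^2$.

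Our results concern what the classes contain. We do not claim that the convex program of Abbasi-Yadkori et al. finds the thresholded policies constructed here.

### 1.1. Related Work

Linear approximations of the desirability go back to Todorov (2009) and Zhong & Todorov (2011). The bounds of Abbasi-Yadkori et al. (2015) are useful when some member of the class has small Bellman error. Recent backtracking and particle methods tolerate a much rougher desirability (Rohatgi et al., 2025; Golowich et al., 2026). They assume it is close to the true one, uniformly or on average, and correct it by search. We make no such assumption on $z$ and use only the one-step rule (1). We know of no earlier separation of the two classes or exact constant for either.

Russo (2026) analyzes success conditioning and return thresholding. There the threshold is applied to the final return, before taking conditional expectations. Rectified policies also arise from quadratic regularizers (Martins & Astudillo, 2016; Lee et al., 2018), with a threshold recomputed at each decision. Ours is one fixed bias weight.

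The failure of the positive class is related to the lack of size extensivity of truncated configuration interaction in quantum chemistry. Remedies there modify the matrix or add correlation factors (Daudey et al., 1993; Neuscamman, 2012). Slot & Laurent (2023) study related limits of low-degree densities on the cube. Our average over thresholds borrows the Laplace transform between microcanonical and canonical ensembles (Pearson et al., 1985; Ray, 1991) and the idea of IMS localization (Simon, 1983). The optimal cost in Theorem 3(i) is a mean-field formula of Donsker–Varadhan type, included as a benchmark.

### 1.2. Notation

We write $f_+=\max(f,0)$ and $f_-=\max(-f,0)$. Operations on functions are element-wise, and $\rho(c)$ is the mean of $c$ under $\rho$. The *gain* of a policy is the cost of $P_0$ minus its own cost, including the KL term.

## 2. Thresholding under the Total Cost Criterion

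This section gives an explicit thresholded policy with three features. The next section treats average cost, where we also prove lower bounds.

Suppose that the transition graph is acyclic, every state is reachable from $x_1$, and $q$ is charged only once, at a terminal state. Budget allocation has this form. Let $J_0(x)$ be the expected terminal cost under $P_0$. For a possible transition $(x,y)$, put
$$\xi(x,y)=J_0(x)-J_0(y),\qquad \sigma^2(x)=\sum_yP_0(x,y)\xi(x,y)^2,$$
and assume $\delta=\max|\xi|>0$. Define the *clock* $V(x)$ as the minimum of $\sum_{t<k}\sigma^2(x_t)$ over paths $x_1,\dots,x_k=x$. Let $V_{\min}$ and $V_{\max}$ be the extreme values of this sum over complete trajectories.

**Theorem 1.** *Let $\alpha=\min(1/2,1/\delta)$ and*
$$f=1+(1-\alpha)\big(J_0(x_1)-J_0-\alpha V\big).$$
*From $x_1$, the gain of $P_{f_+}$ is at least $\alpha(1-\alpha)V_{\min}$. No policy has gain greater than $V_{\max}(e^\delta-1-\delta)/\delta^2$.*

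The proof is in Appendix A. It shows that $f$ is a submartingale under $P_0(x,y)(1+\alpha\xi(x,y))$, which makes the KL cost of $P_{f_+}$ telescope.

For small $\delta$, the two bounds are $V_{\min}/4$ and about $V_{\max}/2$. For example, flip $A$ fair $\pm1$ coins in turn and charge $\delta$ times the amount by which their sum falls short of $A$. The three features are then a constant, the running sum and the time. For every $A$ and every $\delta\le2$, the gain is at least $\delta^2A/4$. This is more than half of the optimum $A\log\cosh\delta$.

## 3. Thresholding under the Average Cost Criterion

Let $P_0$ be irreducible and reversible with respect to $\mu$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. We call $P_0$ *lazy* if $P_0(x,x)\ge1/2$ for all $x$. If $\langle z,P_0z\rangle>0$, then $P_z$ is reversible with respect to
$$\nu_z=\frac{\mu\,z\,P_0z}{\langle z,P_0z\rangle}.$$
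By stationarity, its average cost is
$$\lambda(z)=\mathbb E_{\nu_z}\Big[q+\log\frac z{P_0z}\Big]. \tag{2}$$
For $z>0$ this is the cost from every starting state. If $z$ has zeros, it is the limit of $\lambda(\max(z,g))$ as $g\downarrow0$, since $ab\log(a/b)$ extends continuously to $a,b\ge0$. The optimal cost $\lambda_*$ and desirability $z_*=e^{-h_*}$ satisfy $P_0z_*=e^{q-\lambda_*}z_*$.

### 3.1. Rounding an Exponential to a Threshold

Define
$$R(z)=\log\frac{\langle z,e^qz\rangle}{\langle z,P_0z\rangle},\qquad I(z)=\log\frac{\langle z,z\rangle}{\langle z,P_0z\rangle}.$$
Jensen's inequality in (2) gives $\lambda(z)\le R(z)$, and $R(z_*)=\lambda_*$. In the same way, $I(z)$ bounds the KL part of the cost.

**Theorem 2.** *For every $h:\mathcal X\to\mathbb R$ there is $s\in\mathbb R$ such that*
$$\lambda\big((s-h)_+\big)\le R(e^{-h})+I(e^{-h}).$$
*If $P_0$ is lazy, then for every integer $p\ge2$ there is $s$ such that*
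$$\lambda\big((s-h)_+^p\big)\le R(e^{-h})+\frac{I(e^{-h})}{p-1}.$$

The proof, in Appendix B, averages over $s$ with weight $e^{-2s}$.

To interpret the bound, suppose that $\mathcal V$ contains the constants and some $h$ with $\|h-h_*\|_\infty\le\eta$. Let $\bar q$ and $D_*$ be the average state cost and KL cost of the optimal policy. Replacing $h_*$ by $h$ changes each of $R$ and $I$ by at most $4\eta$. Since $e^{I(z_*)}=\mathbb E_{\nu_{z_*}}e^{\lambda_*-q}$, some thresholded policy has cost at most
$$\bar q+2D_*+\log\mathbb E_{\nu_{z_*}}e^{\bar q-q}+8\eta .$$
The optimal cost is $\bar q+D_*$. The third term is small when the state cost concentrates, and no mixing time appears. Thus features that approximate the value function are enough. They need not approximate its exponential.

### 3.2. Systems with Many Items

Let $K$ be an irreducible lazy chain on a finite set $S$, reversible with respect to $\pi$. Take $\mathcal X=S^A$. The passive dynamics choose an item uniformly and move it by $K$, so $\mu=\pi^{\otimes A}$. The state cost is $q(x)=\frac1A\sum_ic(x_i)$, with $c\ge0$. Let $\mathcal V_p$ be the span of all functions of at most $p$ items, and let $\lambda^{\rm thr}_p$ be the infimum of $\lambda$ over its thresholded class.

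For distributions $\rho$ on $S$, define
$$\mathcal I(\rho)=-\log\sum_{a,b}\sqrt{\rho(a)K(a,b)\rho(b)K(b,a)},\qquad \Lambda(\tau)=\min_\rho\{\rho(c)+\tau\mathcal I(\rho)\}.$$

**Theorem 3.** *Fix $K$ and $c$, and let $A\to\infty$.*

*(i) $\lambda_*\to\Lambda(1)$, and $\inf_{h\in\mathcal V_1}\lambda(e^{-h})$ has the same limit.*

*(ii) Every member of the positive class of $\mathcal V_p$ has gain $O(\sqrt{p\log A/A})$.*

*(iii) $\limsup\lambda_1^{\rm thr}\le\Lambda(2)$. For odd $p\ge3$, $\limsup\lambda_p^{\rm thr}\le\Lambda\big(\tfrac p{p-1}\big)$.*

Applying (i) to $c/\tau$ shows that $\Lambda(\tau)$ is the limiting optimal cost when the KL term is multiplied by $\tau$. With a threshold, polynomially many features therefore come arbitrarily close to the optimum. Without one, even interactions of order $o(A/\log A)$ gain nothing in the limit.

Could better features rescue the positive class? For one fixed cost they could, since $z_*$ itself may be a feature. They cannot if the same features must serve a family of costs.

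**Theorem 4.** *Let $S=\{-1,1\}$, $K\equiv1/2$ and $0<\beta\le1$. For $\varepsilon\in\{-1,1\}^A$, let $q_\varepsilon(x)=\beta(1-\varepsilon^\top x/A)$. For any feature space of dimension $d$, the best gain in its positive class, averaged over uniform $\varepsilon$, is at most*
$$\beta\sqrt{2\log(2d)/A}.$$
*For every $\varepsilon$, the thresholded class of $\mathcal V_1$, which has $A+1$ features, achieves gain at least $\beta^2/8-o(1)$.*

Matching the thresholded class thus takes $e^{\Omega(\beta^2A)}$ features. Both theorems are proved in Appendix B. For the negative statements, we show that a single measure of mass $2d$ dominates the stationary distributions of the whole positive class.

### 3.3. The Factor Two Is Sharp

**Theorem 5.** *Fix any $K$ as above and any nonconstant $c$, and use the item cost $\beta c$. Then*
$$\lim_{\beta\downarrow0}\liminf_{A\to\infty}\frac{\beta\pi(c)-\lambda_1^{\rm thr}}{\beta\pi(c)-\lambda_*}=\lim_{\beta\downarrow0}\limsup_{A\to\infty}\frac{\beta\pi(c)-\lambda_1^{\rm thr}}{\beta\pi(c)-\lambda_*}=\frac12 .$$
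*In particular, the coefficient of $I$ in the first bound of Theorem 2 cannot be reduced.*

The proof is in Appendix C. The difficulty is that the weights may differ arbitrarily between items and range over exponentially many scales. We first bound each item's contribution by a function of its weight divided by $z$. We then group items of comparable weight and condition on the rest. In every group that contributes, $z$ has asymptotically a Gamma law of shape $3$.

The constant depends on neither the chain nor the cost. We do not determine the best constant for $p\ge2$, or for non-reversible average cost problems.

## 4. Consequences for Crowdsourcing

In the budget allocation problem of Abbasi-Yadkori et al. (2015), the state $x$ records a Beta posterior for each soft label $\theta_i$. The passive dynamics choose an item by the randomized optimistic knowledge gradient rule $p_0(i|x)$ and draw its label from the posterior predictive distribution. A desirability gives an allocation rule $p_z(i|x)$ by summing (1) over the two labels of item $i$. The features are a constant and the posterior means of $\theta_i$, $1-\theta_i$ and $\theta_i^2$.

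**Proposition 6.** *Let $f$ be a linear combination of posterior expectations of fixed functions of $\theta$, and let $z=f_+$. At every nonterminal $x$ with $(P_0z)(x)>0$,*
$$p_z(i|x)\ \propto\ p_0(i|x)\Big(f(x)+\mathbb E\big[f(x')_-\mid x,i\big]\Big),$$
*where $x'$ is the state after labeling item $i$. In particular, $p_z=p_0$ for every member of the positive class.*

*Proof.* By (1), $p_z(i|x)\propto p_0(i|x)\,\mathbb E[f(x')_+\mid x,i]$. Write $f_+=f+f_-$. The tower property gives $\mathbb E[f(x')\mid x,i]=f(x)$ for every $i$. ∎

In Russo's (2026) terms, these features have no action-influence. With positive $\Psi w$, they tilt only the workers' answers, and that tilt disappears when the labels are summed out. For the method as described, every difference between the learned allocation rule and $p_0$ comes from the threshold. These features lack the clock of Theorem 1, so we do not assert that they attain half of the optimal gain.

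## A. Proof for Section 2

*Proof of Theorem 1.* Put $z=f_+$. For a possible transition, $V(y)\le V(x)+\sigma^2(x)$, so
$$z(y)\ge f(y)\ge f(x)+(1-\alpha)\big(\xi(x,y)-\alpha\sigma^2(x)\big).$$
Multiply by $P_0(x,y)(1+\alpha\xi(x,y))\ge0$ and sum over $y$. Since $\xi$ has mean zero and variance $\sigma^2(x)$,
$$\sum_yP_0(x,y)\big(1+\alpha\xi(x,y)\big)z(y)\ge f(x).$$
Hence $f(x)>0$ implies $(P_0z)(x)>0$. As $f(x_1)=1$, the controlled chain stays in $\{f>0\}$. Dividing by $(P_0z)(x)$ and using $\log(1+u)\le u$ gives
$$\log\frac{z(x)}{(P_0z)(x)}\le\alpha\sum_yP_z(x,y)\xi(x,y).$$
Let $x_T$ be the terminal state and $\Xi=\sum_{t<T}\xi(x_t,x_{t+1})=J_0(x_1)-q(x_T)$. The total KL cost is
$$\mathbb E\log z(x_T)+\mathbb E\sum_{t<T}\log\frac{z(x_t)}{(P_0z)(x_t)}\le\mathbb E[f(x_T)-1]+\alpha\mathbb E\,\Xi=\mathbb E\,\Xi-\alpha(1-\alpha)\mathbb EV(x_T).$$
The gain is $\mathbb E\,\Xi$ minus this cost, and $V(x_T)\ge V_{\min}$. This proves the first claim.

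The second is the usual exponential martingale bound (Freedman, 1975). The optimal gain is $\log\mathbb E_{P_0}e^\Xi$. With $\phi=(e^\delta-1-\delta)/\delta^2$ we have $e^\xi\le1+\xi+\phi\xi^2$. Therefore $\mathbb E_{P_0}\exp(\Xi-\phi\sum_t\sigma^2(x_t))\le1$, and the optimal gain is at most $\phi V_{\max}$. ∎

## B. Proofs for Sections 3.1 and 3.2

*Proof of Theorem 2.* Let $\zeta=e^{-h}$, $I=I(\zeta)$ and $z_s=(s-h)_+^p$, where $p\ge1$. Choose $C$ so that $\gamma(r)=Cr_+^pe^{-r}$ has unit norm in $L^2(\mathbb R)$. Put $k_p(u)=\int\gamma(r)\gamma(r+u)\,dr$. With $u=|h(x)-h(y)|$,
$$\int z_s(x)z_s(y)\,C^2e^{-2s}ds=\zeta(x)\zeta(y)k_p(u).$$
Let $m(x,y)$ be the distribution proportional to $\mu(x)P_0(x,y)\zeta(x)\zeta(y)$. Then
$$\int\langle z_s,e^qz_s\rangle C^2e^{-2s}ds=\langle\zeta,e^q\zeta\rangle,\qquad\int\langle z_s,P_0z_s\rangle C^2e^{-2s}ds=\langle\zeta,P_0\zeta\rangle\,\mathbb E_mk_p(u).$$
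For some $s$ with $z_s\ne0$, the ratio of the integrands is at most the ratio of the integrals. For this $s$,
$$\lambda(z_s)\le R(z_s)\le R(\zeta)-\log\mathbb E_mk_p(u).$$
Also $\zeta(x)\zeta(y)\cosh u=(\zeta(x)^2+\zeta(y)^2)/2$, so $\mathbb E_m\cosh u=e^I$.

For $p=1$, integration gives
$$k_1(u)=(1+u)e^{-u}\ge(1+\tanh u)e^{-u}=1/\cosh u.$$
By Jensen's inequality $\mathbb E_mk_1(u)\ge e^{-I}$, which proves the first bound.

For general $p$, $\gamma^2$ is the Gamma density of shape $2p+1$ and rate $2$. Thus $\|\gamma'\|^2=\int(p/r-1)^2\gamma^2\,dr=1/(2p-1)$, and
$$1-k_p(u)=\tfrac12\|\gamma-\gamma(\cdot+u)\|^2\le\frac{u^2}{2(2p-1)}\le\frac{\cosh u-1}{2p-1}.$$
Laziness gives $e^I\le2$. Using $-\log(1-y)\le y/(1-y)$, we obtain
$$-\log\mathbb E_mk_p(u)\le\frac{e^I-1}{2p-e^I}\le\frac I{p-1}.\qquad∎$$

The negative results rest on the following lemma.

**Lemma 7.** *Let $P_0$ be lazy, let $e_1,\dots,e_d$ be an orthonormal basis of $\mathcal V$, and put $k=\sum_je_j^2$. Every $z$ in the positive class satisfies $\nu_z\le\mu\,(k+P_0k)$. The right side has total mass $2d$.*

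*Proof.* Normalize so that $\langle z,z\rangle=1$. By Cauchy–Schwarz, $z^2\le k$ and $(P_0z)^2\le P_0k$. Hence $zP_0z\le(k+P_0k)/2$. Laziness gives $\langle z,P_0z\rangle\ge1/2$. Finally, $\mu(P_0k)=\mu(k)=d$. ∎

*Proof of Theorem 3.* Take $\rho>0$ and $\zeta(x)=\prod_i\sqrt{\rho(x_i)/\pi(x_i)}$. Then $h=-\log\zeta\in\mathcal V_1$ and $\mu\zeta^2=\rho^{\otimes A}$. By reversibility,
$$I(\zeta)=\mathcal I(\rho),\qquad R(\zeta)=\mathcal I(\rho)+\log\mathbb E_{\rho^{\otimes A}}e^q\to\mathcal I(\rho)+\rho(c).$$
By continuity, restricting to $\rho>0$ does not change the infimum defining $\Lambda$. This gives the upper bounds in (i). Together with Theorem 2 it gives (iii), because for odd $p$ the function $(s-h)_+^p$ is the positive part of $(s-h)^p\in\mathcal V_p$.

For the lower bound in (i), uniqueness of the Perron vector shows that $z_*$ depends only on the vector $n$ of item counts. Normalize $\langle z_*,z_*\rangle=1$. Let $r$ be the law of $n$ under $\mu z_*^2$ and $\bar P$ the passive chain of counts. Put $M(n,n')=(\bar P(n,n')\bar P(n',n))^{1/2}$. Then
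$$\langle z_*,P_0z_*\rangle=\sum_{n,n'}\sqrt{r(n)r(n')}\,M(n,n')\le\sum_nr(n)\sum_{n'}M(n,n').$$
Moving an item from $a$ to $b\ne a$ gives the entry $\sqrt{n_aK(a,b)(n_b+1)K(b,a)}/A$, and $M(n,n)=\sum_an_aK(a,a)/A$. Each row sum is therefore at most
$$e^{-\mathcal I(n/A)}+O(A^{-1/2})\le e^{q(n)}\big(e^{-\Lambda(1)}+O(A^{-1/2})\big).$$
Thus $\lambda_*=R(z_*)\ge\Lambda(1)-o(1)$.

For (ii), use the orthonormal basis of products of single-item functions. It gives
$$k\le\sum_{j\le p}\binom Aj\pi_{\min}^{-j}\le(1+A/\pi_{\min})^p.$$
By Lemma 7, $\mathrm{KL}(\nu_z\|\mu)=O(p\log A)$. Hoeffding's lemma and the variational formula for KL divergence yield
$$\pi(c)-\nu_z(q)\le(\max c-\min c)\sqrt{\mathrm{KL}(\nu_z\|\mu)/(2A)}.$$
The KL cost is nonnegative, so the same bound holds for the gain. ∎

*Proof of Theorem 4.* Choose any $z_\varepsilon$ in the positive class for each $\varepsilon$. Draw $\varepsilon$ uniformly and then $x\sim\nu_{z_\varepsilon}$. The dominating measure in Lemma 7 does not depend on $\varepsilon$, so $\mathbb Ee^{t\varepsilon^\top x}\le2d\,e^{t^2A/2}$. Jensen's inequality and optimization over $t>0$ give $\mathbb E\,\varepsilon^\top x\le\sqrt{2A\log(2d)}$. The average gain is at most $\beta/A$ times this quantity.

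For the second claim, $\mathcal V_1$ and $P_0$ are invariant under sign changes, so we may take $\varepsilon=\mathbf 1$. If $\rho$ has mean $m$, then
$$\mathcal I(\rho)=-\log\frac{1+\sqrt{1-m^2}}2\le m^2.$$
Theorem 3(iii) gives gain at least $\beta m-2m^2-o(1)$. Take $m=\beta/4$. ∎

## C. Proof for Section 3.3

For $\varphi:S\to\mathbb R$, write $\nabla\varphi(a,b)=\varphi(b)-\varphi(a)$ and
$$[\varphi,\varphi']=\sum_{a,b}\pi(a)K(a,b)\nabla\varphi(a,b)\nabla\varphi'(a,b),\qquad|\varphi|=[\varphi,\varphi]^{1/2}.$$
This is a norm on functions modulo constants. Let $\chi$ solve $K\chi-\chi=c-\pi(c)$, and put $\sigma=|\chi|>0$. For $M\ge1$ and $y\ge0$, define
$$F(y)=\max(\sigma y-y^2/2,\,-M),\qquad\gamma_M=\sup_{\kappa\ge0}\mathbb EF(\kappa/G)\ge0,$$
where $G$ has density $r^2e^{-r}/2$ on $r>0$. Implied constants below depend only on $K$, $c$ and $M$.

We have $\mathbb EG^{-1}=\mathbb EG^{-2}=1/2$. As $M\to\infty$, $\mathbb EF(\kappa/G)$ therefore decreases to $\sigma\kappa/2-\kappa^2/4$, uniformly on compact sets by Dini's theorem. For all large $\kappa$ it is already negative when $M=1$. Hence
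$$\gamma_M\to\sigma^2/4. \tag{3}$$

The next lemma is the source of the Gamma law.

**Lemma 8.** *Let $W=w_0+\sum_{i=1}^nY_i(x_i)$, where the $x_i$ are independent with law $\pi$, $1\le|Y_i|\le2$, and $\mathbb P(W>0)>0$. Let $\mathbb P_\theta\propto e^{\theta W}\mathbb P$. Set $\theta=0$ if $\mathbb EW\ge0$, and otherwise choose $\theta>0$ with $\mathbb E_\theta W=0$.*

*(a) $-\log\mathbb P(W>0)=\Omega(n\min(\theta,1)^2)$.*

*(b) Along any sequence with $\theta\to0$, $\beta\to0$, $\beta^2n\to\infty$ and $\alpha\in[1,2]$,*
$$\limsup\frac{\mathbb E\big[W^2F(\alpha/(\beta W));\,W>0\big]}{\mathbb EW_+^2}\le\gamma_M .$$

*Proof.* Under every tilt in $[0,1]$, the summands are independent, have bounded oscillation, and have variances between two positive constants. Part (a) is trivial if $\theta=0$. Otherwise it follows from
$$-\log\mathbb P(W>0)\ge-\log\mathbb Ee^{\theta W}=\int_0^\theta r\operatorname{Var}_r(W)\,dr.$$

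In (b), the ratio is an expectation under the law proportional to $W_+^2e^{-\theta W}\mathbb P_\theta$. Put $v=\operatorname{Var}_\theta W\asymp n$. By the Berry–Esseen theorem for independent summands (Feller, 1971, XVI.5), the distribution function of $W$ under $\mathbb P_\theta$ is uniformly within $O(n^{-1/2})$ of the normal one with the same mean and variance. Expectations of a function then differ by $O(n^{-1/2})$ times its total variation. Passing to a subsequence leaves two cases.

Suppose that $\theta\sqrt n\to\infty$. Let $\varphi(r)=r_+^2e^{-r}H(r)$, where $H$ has bounded supremum and total variation. Then
$$\theta\sqrt{2\pi v}\;\mathbb E_\theta\varphi(\theta W)=\int\varphi(r)e^{-r^2/(2\theta^2v)}dr+O(\theta)=\int\varphi(r)\,dr+o(1),$$
where $\pi$ in this display is the numerical constant. Apply this to $H=1$ and to $H(r)=F(\kappa/r)$ with $\kappa=\alpha\theta/\beta$. The bounds on $H$ do not depend on $\kappa$, so the ratio is $\mathbb EF(\kappa/G)+o(1)$.

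Suppose instead that $\theta\sqrt n$ is bounded. The normal approximation gives $\mathbb E_\theta W_+^2e^{-\theta W}=\Omega(n)$: use the event $\sqrt v\le W\le2\sqrt v$ if $\theta>0$, and $W\ge\sqrt v$ if $\theta=0$. For fixed $L$, the event $W\le L/\beta$ contributes at most $L^2/\beta^2=o(n)$. Thus $\beta W\to\infty$ in probability under the reweighted law, and the ratio tends to $F(0)=0$. ∎

*Proof of Theorem 5.* Write $\sqrt{\rho/\pi}=\sqrt{1-\pi(\varphi^2)}+\varphi$ with $\pi(\varphi)=0$. Then
$$\mathcal I(\rho)=-\log(1-|\varphi|^2/2),\qquad\pi(c)-\rho(c)=[\chi,\varphi]+O(|\varphi|^2).$$
For the cost $\beta c$ and fixed $\tau>0$, a minimizer in $\Lambda(\tau)$ thus has $|\varphi|=O(\beta)$, and
$$\beta\pi(c)-\Lambda(\tau)=\frac{\beta^2\sigma^2}{2\tau}+o(\beta^2). \tag{4}$$
With Theorem 3, this gives the lower bound $1/2$. By (4), a smaller coefficient in Theorem 2 would give more than $1/2$.

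It remains to prove the upper bound. Take any sequence with $\beta\to0$ and $A\ge\beta^{-4}$, and any $f=f_0+\sum_if_i(x_i)$ for which $z=f_+$ has gain $\Gamma\ge0$. By (3), it suffices to show that $\limsup\Gamma/\beta^2\le\gamma_M$ for each fixed $M$.

**Step 1: a priori bounds.** Let $\nu=\nu_z$. At a state with $z(x)>0$, put $Z=(P_0z)(x)$ and $u_0=z(x)/Z\le2$. Let $u=z(x')/Z$, where $x'$ is obtained by moving item $i$ to $b$. Write $\mathsf A$ for the average over $(i,b)$ with weights $K(x_i,b)/A$, with gradients evaluated at $(x_i,b)$. The KL cost is $D=\mathbb E_\nu\mathsf A\psi(u)$, where $\psi(u)=u\log u-u+1$.

Stationarity of $\sum_i\chi(x_i)$ gives $\mathbb E_\nu\mathsf A[u\nabla\chi]=0$. Also $\mathsf A\nabla\chi=\frac1A\sum_ic(x_i)-\pi(c)$. Therefore
$$\Gamma=\mathbb E_\nu\mathsf A\big[\beta(u-1)\nabla\chi-\psi(u)\big]. \tag{5}$$
Using $t(u-1)-\psi(u)\le e^t-1-t$ with $t=2\beta\nabla\chi$, we get $D\le2\Gamma+D=O(\beta^2)$.

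On $[0,2]$ we have $\psi(u)\ge(u-1)^2/4$. Self-loops have weight at least $1/2$, so $\mathbb E_\nu\psi(u_0)\le2D$ and $\mathbb E_\nu(u_0-1)^2=O(\beta^2)$. Let $\omega=\mu z^2/\langle z,z\rangle$. Since $d\omega/d\nu\propto u_0$, the two laws are $O(\beta)$ apart in total variation, and $Z/z\to1$ in probability under both.

Next, $(u_0-u)_+^2/u_0\le16(\psi(u_0)+\psi(u))$. For $u_0\ge1/2$ this follows from the quadratic bound on $\psi$. For $u_0<1/2$, the left side is at most $1/2$ and $\psi(u_0)\ge1/16$. By reversibility,
$$\frac{\langle z,z-P_0z\rangle}{\langle z,z\rangle}\le\frac{\langle z,z-P_0z\rangle}{\langle z,P_0z\rangle}=\mathbb E_\nu\mathsf A\frac{(u_0-u)_+^2}{u_0}\le48D .$$

The log-Sobolev inequality for $K$ tensorizes (Diaconis & Saloff-Coste, 1996). That is, there is a constant $C(K)$ such that for every set $T$ of items,
$$\operatorname{Ent}_{\pi^{\otimes T}}(\varphi^2)\le C(K)\sum_{i\in T}\langle\varphi,\varphi-K_i\varphi\rangle_{\pi^{\otimes T}},$$
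where $K_i$ moves item $i$. Apply this to $z$ with the other items $x_{-T}$ fixed, and average. For any family of disjoint sets $T$,
$$\sum_T\mathbb E_\omega\,\mathrm{KL}\big(\omega(\cdot\mid x_{-T})\,\|\,\pi^{\otimes T}\big)=O(\beta^2A). \tag{6}$$

**Step 2: one scalar per item.** Put $t=(u_0-1)/\beta$ and $y_i=f_i/(\beta Z)$. Then $u=(1+\beta v)_+$, where $v=t+\nabla y_i$. Let $m_0$ be the smallest positive value of $\pi(a)K(a,b)$, and let $M'=(M+\sigma^2/2)/m_0$. For an edge $e=(a,b)$, define
$$F_e(v)=\max\big(v\nabla\chi(e)-v^2/2,\,-M'\big).$$
Uniformly in $v\in\mathbb R$,
$$\beta^{-2}\big[\beta(u-1)\nabla\chi(e)-\psi(u)\big]\le F_e(v)+o(1). \tag{7}$$
Indeed, Taylor expansion gives this on a large fixed interval at whose endpoints $F_e=-M'$. The left side is concave in $u$, with its maximum attained inside that interval, so it cannot increase beyond the endpoints.

Now consider the functions
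$$\Delta_{e,r}(x)=\frac1A\sum_i\big(\mathbf 1\{x_i=a\}-\pi(a)\big)\mathbf 1\{\nabla f_i(e)\le r\},\qquad e=(a,b),\ r\in\mathbb R.$$
At most $|S|^2A$ distinct nonzero functions occur. By Hoeffding's inequality, the event $B=\{\max|\Delta_{e,r}|>\sqrt\beta\}$ has $\mu(B)\le2|S|^2Ae^{-2\beta A}$. Taking $T$ to be all items in (6) gives
$$\omega(B)\le\frac{\mathrm{KL}(\omega\|\mu)+\log2}{\log(1/\mu(B))}=O(\beta).$$
The function $r\mapsto F_e(t+r/(\beta Z))$ has bounded supremum and total variation, whatever $t$ and $Z$ are. Outside $B$, summation by parts therefore gives
$$\mathsf AF_e(v)=\frac1A\sum_i\sum_{e=(a,b)}\pi(a)K(a,b)F_e\big(t+\nabla y_i(e)\big)+O(\sqrt\beta).$$

The inner sum is at most $F(|y_i|)$. If the truncation is active on an edge of positive weight, the sum is at most $-m_0M'+\sigma^2/2=-M$. Otherwise, since gradients have mean zero under $\pi(a)K(a,b)$, it equals
$$[\chi,y_i]-|y_i|^2/2-t^2/2\le\sigma|y_i|-|y_i|^2/2.$$

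Combine this with (5) and (7). Boundedness of $F_e$ lets us replace $\nu$ by $\omega$. Boundedness and uniform continuity of $r\mapsto F(e^r)$ let us replace $Z$ by $z$. We obtain
$$\frac\Gamma{\beta^2}\le\frac1A\sum_i\mathbb E_\omega F\Big(\frac{|f_i|}{\beta z}\Big)+o(1). \tag{8}$$

**Step 3: grouping by scale.** Items with $|f_i|=0$ contribute nothing. Sort the others into classes $2^k\le|f_i|<2^{k+1}$, $k\in\mathbb Z$. Split each class into blocks of $n=\lceil\beta^{-3}\rceil$ items, leaving fewer than $n$ over.

We have $F\le\sigma^2/2$, and $F(y)>\beta$ only if $\beta/\sigma<y<2\sigma$. At any state, this range meets $O(\log(1/\beta))$ classes. The leftover items thus contribute at most $\beta+O(n\log(1/\beta)/A)=o(1)$ to (8).

Fix a block $T$ in class $k$, and condition on a value of $x_{-T}$ that has positive probability under $\omega$. Then $W=f/2^k$ is as in Lemma 8, and $\omega(\cdot\mid x_{-T})\propto W_+^2\,\pi^{\otimes T}$. Let $\theta_T$ be the corresponding tilt. The conditional KL divergence in (6) is at least $-\log\mathbb P(W>0)$, so Lemma 8(a) gives
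$$\frac nA\sum_T\omega\big(\theta_T>\sqrt\beta\big)=O(\beta).$$
These conditionings contribute $o(1)$ to (8).

For all the others, apply Lemma 8(b) with $\alpha=|f_i|/2^k$. The conditional expectation of each term with $i\in T$ is at most $\gamma_M+o(1)$. The error is uniform over items, blocks and conditionings, because the lemma holds along every sequence. Since $\gamma_M\ge0$, (8) yields $\limsup\Gamma/\beta^2\le\gamma_M$. ∎
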